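# Synchronous Token-based Function Computation in Nearly Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In token-based function computation, every node puts its value on a token, tokens merge when they meet, and the last token holds the result. On the complete graph with $n$ nodes, coalescing random walks (CRW) take time $\Theta(n)$. The chasing mechanism of Salehkaleybar and Golestani, which uses logarithmic memory, takes time about $\sqrt n$. We show that logarithmic memory can make coalescence almost as fast as the mixing of a single random walk. Our algorithm assumes slotted time and a known polynomial upper bound on $n$, and it never creates or copies a token. On every connected graph its average running time is $O(t_{\rm rel}\log^{18}n)$, where $t_{\rm rel}$ is the relaxation time. Its average number of messages is $O(\log^7 n)$ times that of CRW. For complete graphs with asynchronous Poisson clocks, a simpler variant uses $O(\log^2 n)$ time and $O(n\log\log n)$ messages with probability $1-o(1)$. We also prove two lower bounds, for slotted time and worst-case port numberings. Every token algorithm needs time $\Omega(t_{\rm rel})$ on dumbbell graphs, and time $n^{o(1)}$ on complete graphs requires $\Omega(\log n)$ bits of routing state.

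## I. Introduction

Many tasks in sensor and peer-to-peer networks reduce to computing a sum, an extremum or a similar function of values held by the nodes. Gossip algorithms do this by letting every node keep contacting its neighbors [3]. When nodes may transmit at will, very fast algorithms are known, both on complete graphs [4] and on general graphs [5].

Token-based algorithms, studied by Saligrama and Alanyali [2], save energy by restricting who may transmit. Each value travels on a token, only token holders send, and tokens merge when they meet. In the Coalescing Random Walk (CRW) algorithm, the tokens perform random walks. Its running time is governed by meeting and hitting times [6], [7], and is $\Theta(n)$ even on the complete graph.

Salehkaleybar and Golestani [1] showed that memory at the nodes helps. In their TCM algorithm, a token that finds the trail of a token with a larger identifier (UID) chases it. They bounded the average time by $O(\sqrt{n\log n})$ on complete graphs, and gave heuristic bounds for Erdős–Rényi graphs and the two-dimensional torus.

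Chasing has a limit. The two tokens with the largest UIDs walk independently until their trails cross. For the worst placement of these UIDs, TCM therefore needs at least the *intersection time* $t_I$, the worst-case expected time until the ranges of two independent walks meet. Peres, Sauerwald, Sousi and Stauffer [8] showed that $t_I$ is always at least of the order of the mixing time. It can be far larger: on the complete graph, $t_I=\Theta(\sqrt n)$. This raises the question of how much memory can speed up coalescence.

We show that it can bring the running time down to the mixing time, up to logarithmic factors. In our algorithm, tokens write labels on the nodes they visit and adopt larger labels that they find there. A large label then spreads like an epidemic, although the number of tokens only decreases. Afterwards the tokens retrace the spread of the label to its origin. We call this "Token-based function Computation with Labels" (TCL).

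Several ingredients have precedents. Exchanging information between walkers and nodes is the visit-exchange rule of Giakkoupis, Mallmann-Trenn and Saribekyan [9], who study linearly many walkers that never merge. Returning along the tree of a winning label goes back to echo algorithms [10]. Reaching a cluster's representative through a random member is used in [4], [11]. Last-departure pointers are adapted from [1]. The new difficulty is that the carriers of the epidemic disappear, at a rate that depends on an unknown geometry, and cannot be replaced.

Our contributions are the following.

- In slotted time, with a known polynomial bound on $n$, TCL has average time complexity $O(t_{\rm rel}\log^{18}n)$ on every connected graph. Its average message complexity is $O(\log^7n)$ times that of CRW. To our knowledge, no earlier token algorithm was known to take time $o(\sqrt n)$, even on complete graphs.
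- On complete graphs with the Poisson clocks of [1], a one-stage variant uses $O(\log^2n)$ time and $O(n\log\log n)$ messages with probability $1-o(1)$.
- In slotted time and for worst-case ports, every token algorithm needs time $\Omega(t_{\rm rel})$ on dumbbell graphs. On complete graphs, time $n^{o(1)}$ needs $\Omega(\log n)$ bits of routing state.

Section II describes the algorithm, Section III analyzes it, and Section IV proves the lower bounds. Section V concludes. The main lemma is proved in the appendices.

## II. The TCL Algorithm

### A. System model

The network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes. Node $v$ has ports $1,\dots,d_v$ and does not initially know where they lead. As in [1], [2], the target function is symmetric, and a rule $g$ computes its value on two disjoint groups of inputs from its values on each group.

**Definition II.1.** In a *token algorithm*, every node starts with one token carrying its value. Tokens are the only messages, and they are never created, copied or split. Tokens at the same node merge at once, and their values are combined by $g$. A node sees the ports through which tokens arrive.

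Except in Section III-C, time is slotted. In each slot every token stays or crosses one edge, and merging happens at the end of the slot. Nodes know the slot number and an integer $\ell\ge\log_2n$ with $\ell=O(\log n)$. We take $\ell$ larger than a suitable absolute constant. Time and messages are counted until one token remains, and $T_{run}$ denotes this time.

A *lazy step* stays put with probability $1/2$ and otherwise uses a uniformly random port. Let $P$ be its transition matrix, $\pi(v)=d_v/2|E|$ its stationary law, and $t_{\rm rel}$ the inverse of its spectral gap. By [12, Ch. 12], $t_{\rm rel}$ is at most a constant times the mixing time, and $|P^t(u,v)/\pi(v)-1|\le n^2e^{-t/t_{\rm rel}}$. Hence

$$\left|\frac{P^\tau(u,v)}{\pi(v)}-1\right|\le2^{-20\ell}\qquad\text{for }\tau\ge\tau^*:=\lceil22\,\ell\,t_{\rm rel}\rceil. \tag{1}$$

### B. Description of the TCL algorithm

Let $C_0$ be a sufficiently large absolute constant, divisible by 4, and put

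$$L=C_0\ell^2,\qquad W=\ell+1,\qquad R=C_0\ell L^2,\qquad B=1+2(W+R+LR)=\Theta(\ell^7).$$

Node $v$ stores a label of $O(\log n)$ bits and three ports, $last(v)$, $mail(v)$ and $back(v)$. Whenever a token leaves $v$, its port is recorded in $last(v)$. Tokens also carry labels, and a merged token keeps the largest one. A token told to follow an empty pointer stays where it is.

The algorithm runs in stages $j=0,1,2,\dots$. Stage $j$ has parameter $\tau=B^j$ and occupies slots $B^j,\dots,B^{j+1}-1$. A *round* lasts $2\tau$ slots: every token takes $\tau$ lazy steps and then follows $mail$ pointers for $\tau$ slots.

**Algorithm 1: one stage of TCL**

1. **Initialization.** The nodes holding a token are the *mailboxes* of this stage, and their $mail$ pointers are empty. Every other node sets $mail(v)\gets last(v)$. All node labels are set to 0 and all $back$ pointers are emptied. Every token draws a uniform label from $\{1,\dots,2^{20\ell}\}$.
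2. **Warm-up.** Run $W$ rounds.
3. **Spreading.** Every token writes its label on its node. Then run $R$ rounds, with the following *exchange* at the end of each slot. If the token at $v$ has a larger label than $v$, then $v$ adopts that label and sets $back(v)$ to the port through which it came. Otherwise the token adopts the label of $v$.
4. **Return.** Every token follows $back$ pointers for $2LR\tau$ slots.

Early stages, in which $\tau$ is too small, may leave very few tokens. The mailboxes give these tokens a correspondingly small set of places at which to find each other's labels.

### C. Termination of the TCL algorithm

No value is lost or counted twice, so the last token holds the exact result. If $n$ is known, this token can recognize itself by counting the values merged into it, as in [1], [2]. Two lemmas show that the pointers lead where they should.

**Lemma II.1.** *From any node, the $mail$ pointers reach a mailbox in fewer than $\tau$ steps.*

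*Proof.* If $v$ is not a mailbox, let $s(v)\in\{1,\dots,\tau-1\}$ be the last slot before the stage in which a token left $v$. The node $w$ to which $mail(v)$ leads held a token at the end of that slot. So either $w$ is a mailbox or $s(w)>s(v)$. ∎

**Lemma II.2.** *Let $\theta\ge1$. Suppose that at most $L$ tokens have label at least $\theta$ when spreading begins, and that all tokens do when it ends. Then at most $L$ tokens remain after the stage.*

*Proof.* After each exchange, every token has the same label as its node. For a node $v$ with positive final label, let $s(v)\in\{0,\dots,2R\tau\}$ be the time within the spreading phase at which it received that label.

If $s(v)>0$, then $back(v)$ leads to a node $u$ that had this label at time $s(v)-1$. Thus either $u$ has a larger final label, or it has the same label and $s(u)<s(v)$. At most $L$ label values are at least $\theta$. So every token reaches, within $2LR\tau$ steps, a node with $s=0$ and label at least $\theta$. There are at most $L$ such nodes, and their $back$ pointers are empty. ∎

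## III. Performance Analysis of the TCL Algorithm

Table I compares the three algorithms. The TCL entries for Poisson clocks refer to the variant of Section III-C and hold with probability $1-o(1)$. The other entries are averages.

**Table I. Time and message complexities.**

| | Time, complete graph, Poisson clocks | Messages, complete graph, Poisson clocks | Time, any graph, slotted |
|---|---|---|---|
| CRW | $\Theta(n)$ | $\Theta(n\log n)$ | $\Omega(t_I)$ |
| TCM | $\Omega(\sqrt n)$, $O(\sqrt{n\log n})$ | $O(n\log n)$, heuristic [1] | $\Omega(t_I)$, worst-case UIDs |
| TCL | $O(\log^2n)$ | $O(n\log\log n)$ | $O(t_{\rm rel}\log^{18}n)$ |

### A. Time complexity of TCL algorithm on arbitrary graphs

**Lemma III.1.** *Consider a stage with $\tau\ge\tau^*$. Given any history before the stage, with probability at least $1-2^{-5\ell}$ at most $L$ tokens remain after it.*

*Proof.* See Appendices A and B. ∎

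The idea is as follows. Two tokens merge only if their routes cross in the *same* round, whereas a label can pass between routes from *different* rounds. Suppose that a token merges with probability about $\epsilon$ per round. Over $L$ rounds it is lost with probability about $L\epsilon$, but it passes its label to about $L^2\epsilon$ other tokens. For $\epsilon=L^{-2}$, labels multiply while almost no tokens are lost.

On an irregular graph, this count can be dominated by a few routes that cross very many others. Appendix A removes such routes and finds a population size for which the count is valid.

**Theorem III.1.** *In the slotted model, on every connected graph, TCL satisfies*
$$\mathbb E\{T_{run}\}=O(t_{\rm rel}\log^{18}n).$$
*The same bound holds for $T_{run}$ with probability at least $1-n^{-4}$.*

*Proof.* Let $B^j\ge\tau^*$. By Lemma III.1, with probability at least $1-2^{-5\ell}$, stage $j+1$ has at most $L$ mailboxes. Let $\nu$ be the law of the mailbox reached in that stage from a $\pi$-distributed node.

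Two tokens move independently until they merge. By (1) and Lemma II.1, they merge in a given round with probability at least
$$(1-2^{-20\ell})^2\sum_z\nu(z)^2\ge\frac1{2L}.$$
After $20\ell L$ rounds, some pair is unmerged with probability at most $L^2e^{-10\ell}$. So, given any history before stage $j$, we have $T_{run}\le B^{j+1}(1+40\ell L)$ with probability at least $1-2^{-4\ell}$.

Let $j_0$ be the first index with $B^{j_0}\ge\tau^*$, so that $B^{j_0}\le B\tau^*$. Applying the last bound to $j=j_0,j_0+2,\dots$ gives
$$\mathbb E\{T_{run}\}\le\sum_{r\ge0}2^{-4\ell r}B^{j_0+2r+1}(1+40\ell L)=O(B^2\tau^*\ell L)=O(t_{\rm rel}\,\ell^{18}).$$
The case $j=j_0$ gives the second claim. ∎

The time is therefore polylogarithmic on expanders and hypercubes. It is also polylogarithmic on Erdős–Rényi graphs with $p\ge2\ln n/n$, which have $t_{\rm rel}=O(1)$ with probability $1-o(1)$ [13].

On a torus of fixed dimension $d$, the bound is $O(n^{2/d}\log^{18}n)$. For $d\ge5$ this is polynomially smaller than $t_I=\Theta(\sqrt n)$ [8]. For $d=2$ it does not improve the estimate in [1].

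### B. Message complexity of TCL algorithm on arbitrary graphs

Let $M_{CRW}$ be the average number of messages of slotted CRW with lazy steps.

**Theorem III.2.** *In the slotted model, on every connected graph, TCL sends on average at most $8B\,M_{CRW}=O(M_{CRW}\log^7n)$ messages.*

*Proof.* Let $Y_t$ be the number of CRW tokens after $t$ slots, and put $\phi(t)=\mathbb E\{Y_t\mathbf 1_{Y_t\ge2}\}$. Then $\phi$ is non-increasing and $M_{CRW}=\frac12\sum_{t\ge0}\phi(t)$.

The first $B^j$ slots of stage $j$ are a CRW started from a subset of $V$. Using the same step at each node and slot for both processes shows that the number of tokens after these slots is stochastically at most $Y_{B^j}$. Fewer than $2B^{j+1}$ slots pass before the corresponding moment of the next stage. The very first slot costs at most $n=\phi(0)$. The average number of messages is therefore at most
$$\phi(0)+2B\sum_{j\ge0}B^j\phi(B^j)\le4B\sum_{t\ge0}\phi(t).\qquad∎$$

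### C. Time and message complexities on complete graphs with Poisson clocks

We now use the timing model of [1]. Nodes have UIDs and independent rate-one Poisson clocks. A token moves, instantaneously, only when the clock of its node ticks. Nodes know $\ell$, and we put $t_0=10^4\ell^2$.

In the *one-stage variant*, each node and its token start with the node's UID as their label. The exchange is applied at every arrival. At each of its first $2t_0$ ticks, a node sends its token, if it has one, to a uniformly random neighbor. At later ticks it uses its $back$ pointer.

**Theorem III.3.** *On the complete graph, with probability $1-o(1)$, the one-stage variant merges all tokens in time $O(\log^2n)$ using $O(n\log\log n)$ messages.*

*Proof.* Each probabilistic assertion below holds with probability $1-o(1)$. Every clock makes its $2t_0$-th tick between times $t_0$ and $3t_0$. Up to time $t_0$ we may therefore analyze pure CRW.

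*Number of tokens.* The token count $Y_t$ drops from $k$ to $k-1$ at rate $k(k-1)/(n-1)$, after a geometric number of messages with mean $(n-1)/(k-1)$. Chebyshev's inequality gives $Y_{t_0}=(1+o(1))n/t_0$, with $O(n\log t_0)$ messages up to time $t_0$. Put $\beta=1/(4t_0)$ and $\lambda=\sqrt\beta$. Then $Y_t\ge2\beta n$ on $[0,t_0]$.

*Growth.* Call a node or token *marked* if its label is the largest UID. Let $A$ count the marked nodes and $I$ the marked tokens. Their transitions are

- $A\to A+1$, at rate $I(n-A)/(n-1)$;
- $I\to I+1$, at rate $(Y-I)(A-I)/(n-1)$;
- $I\to I-1$, at rate $I(I-1)/(n-1)$.

Suppose that $A\le n/2$, $I\le\beta n$ and $Y\ge2\beta n$. The three rates are then at least $I/2$, at least $\beta(A-I)$, and at most $\beta I$.

Put $Z=I+\lambda A\in[1,2n]$. An increase of $Z$ by $u\le1$ lowers $1/Z$ by at least $u/(2Z^2)$. A decrease requires $I\ge2$ and raises $1/Z$ by at most $2/Z^2$. The drift of $1/Z$ is thus at most
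$$-\frac1{Z^2}\left(\frac{\lambda I}4+\frac{\beta(A-I)}2-2\beta I\right)\le-\frac{\lambda}{8Z}.$$
So the three conditions hold throughout $[0,t_0/3]$ with probability at most $2ne^{-\lambda t_0/24}=o(1)$. Hence $A>n/2$ or $I>\beta n$ at some time before $t_0/3$.

In the second case, $I$ stays above $\beta n/2$ until time $t_0$. Indeed, the number of its decreases from states $I\le\beta n$ is dominated by a Poisson variable of mean $\beta^2nt_0=\beta n/4$. Then $A$ grows at rate at least $\beta n/4$ while $A\le n/2$. In both cases $A\ge n/50$ at time $2t_0/3$. From then on, each unmarked token jumps to a marked node at rate at least $1/50$, so all tokens are marked by time $t_0$.

*Return.* A move along a $back$ pointer never raises a node's label. The $back$ path of a marked node therefore reverses a chain of random moves, made at increasing times before $3t_0$, that starts at the node with the largest UID. The expected number of such chains of length $k$ is at most $(3t_0)^k/k!$, which is $o(1)$ for $k=9t_0$.

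So after time $3t_0$ each token needs at most $9t_0$ moves, and all tokens have merged by time $21t_0$. During $[t_0,21t_0]$, the $O(n/t_0)$ remaining tokens send $O(n)$ messages. ∎

**Remark III.1.** Algorithm 1 can also run on Poisson clocks, with a quadratic slowdown, if each node has a buffer for one incoming token. Each node executes slot $k$ at its tick number $100\ell k^2$. With probability at least $1-2e^{-25\ell}$, this tick falls in the interval $(100\ell(k^2-k),\,100\ell(k^2+k))$, and these intervals are disjoint. Tokens carry their slot number, and arrivals wait in the buffer until the receiver has executed that slot. Since $t_{\rm rel}=O(n^3)$, a union bound gives time $O(t_{\rm rel}^2\log^{37}n)$ with probability $1-o(1)$. This is still polylogarithmic on expanders.

## IV. Lower Bounds

### A. Time complexity on dumbbell graphs

A *dumbbell* is made from two copies of the complete graph $K_d$. One edge is deleted from each copy, and the freed ports are joined by two edges between the copies. It has $t_{\rm rel}=\Theta(d^2)$. We combine the hidden-bridge argument of [14] with the observation that searching in parallel destroys tokens.

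**Theorem IV.1.** *For every slotted token algorithm, even with UIDs and unlimited memory, some choice of deleted edges and port numbers gives $\mathbb E\{T_{run}\}=\Omega(d^2)=\Omega(t_{\rm rel})$.*

*Proof.* Let $d$ be large. Choose the port numberings and the deleted edges independently and uniformly. Until a freed port is used, the execution agrees with the execution on two disjoint cliques, which is independent of the deleted edges. Let $m$ be the number of edges of one clique crossed in the first $t=\lfloor d^2/31500\rfloor$ slots of the latter execution. We show that $\mathbb E\,m\le2d^2/75$. Applied to both cliques, this gives $\Pr\{T_{run}\le t\}\le1/2$, which proves the theorem.

A *probe* is a move along a previously uncrossed edge from a node with at least $d/10$ uncrossed edges. At most $2m/(0.8d)$ nodes ever fall below this threshold, and each of them afterwards accounts for at most $d/10$ new edges. So there are at least $3m/4$ probes.

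Suppose that a slot has $j$ probes. They come from distinct nodes. Given the history and the chosen ports, their targets are independent, and probe $i$ reaches node $v$ with some probability $p_{iv}\le10/d$. Put $\lambda_v=\sum_ip_{iv}$. The expected number of tokens lost in the slot is at least
$$\sum_v\Big(\lambda_v-1+\prod_i(1-p_{iv})\Big)\ge\sum_v(\lambda_v-1+e^{-\lambda_v})-\frac12\sum_{i,v}p_{iv}^2\ge\frac{j^2}{3d}-\frac{5j}d.$$
The last step uses convexity and $x-1+e^{-x}\ge x^2/3$ on $[0,1]$.

For $j\ge315$, this loss is at least $100j/d$. At most $d$ tokens can be lost, so such slots contain at most $d^2/100$ probes on average. The other slots contain at most $315t\le d^2/100$ probes. Hence $\mathbb E\,m\le\frac43\cdot\frac{d^2}{50}=\frac{2d^2}{75}$. ∎

Thus, for fixed $\eta>0$, no slotted token algorithm achieves time $t_{\rm rel}^{1-\eta}n^{o(1)}$ on all graphs.

### B. Memory requirement on complete graphs

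An algorithm has *$b$ bits of routing state* if each node has $2^b$ distributions on "stay" and its ports, fixed in advance, and draws each move independently from one of them. The choice of distribution may depend on the whole history. This covers every algorithm whose moves depend on a fixed UID and $b$ variable bits, counting those of the node, the token and any slot counter.

**Theorem IV.2.** *Let $n=k^2\ge4$. For every slotted token algorithm with $b$ bits of routing state, some port numbering of $K_n$ gives $\mathbb E\{T_{run}\}\ge(\sqrt n-1)/2^{b+2}$.*

*Proof.* Split the nodes into $k$ groups of size $k$. At each node, weight each port by the sum of its probabilities under the $2^b$ distributions, and sort the ports by decreasing weight. Connect the first $k-1$ ports to the node's own group. Deal the others cyclically to the remaining $k-1$ groups.

The first port dealt to a group has weight at most $2^b/k$. Each later one weighs at most the average of the $k-1$ ports before it. So each other group receives total weight at most $\rho=2^{b+1}/(k-1)$.

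Consider two tokens in different groups. They end the slot together in the first token's current group with probability at most $\rho$, and together in some other group with probability at most $\rho$. They therefore need at least $1/(2\rho)$ slots on average to meet. ∎

## V. Conclusions

In slotted time, with a polynomial bound on $n$, three pointers and one label per node let merging tokens compute any function of the class in Section II-A in nearly mixing time. This holds on every connected graph, with nearly the message complexity of CRW. The linear dependence on $t_{\rm rel}$ is necessary on dumbbells, and logarithmic routing state is necessary on complete graphs.

We have not optimized the constants or logarithmic exponents, and we have not treated node failures. It remains open here whether Theorem III.1 holds for Poisson clocks without the slowdown of Remark III.1.

## Appendix A: Trimming the Routes

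In both appendices we fix a stage with $\tau\ge\tau^*$ and condition on the history before it. Put
$$\delta=10^{-3},\qquad\epsilon=L^{-2}.$$

A *route* is the sequence of $2\tau+1$ positions of a token during a round. It starts and ends at mailboxes. Let $\nu$ be the law of the mailbox reached from a $\pi$-distributed node.

To generate an *ideal route* from mailbox $z$, draw its position at time $\tau$ from $\pi$, fill in the first $\tau$ steps by the conditioned lazy walk, and then follow the $mail$ pointers. By (1), its law is within total variation distance $2^{-20\ell}$ of the true law. Let $\mu$ be the law of an ideal route from a $\nu$-distributed mailbox. Under $\mu$, the start and the end are independent, each with law $\nu$.

**Lemma A.1.** *There are a number $\kappa\in[2^{-\ell},1]$, a set $\mathcal L$ of routes, and a stopping time $\zeta$ on routes, infinite on $\mathcal L$, with the following properties. Let $S(x)$ be the set of nodes that route $x$ visits strictly before $\zeta$. For $A\subseteq V$ put*
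$$b(A)=\mu\{x:S(x)\cap A\ne\emptyset\},\qquad c(A)=\mu\{x\in\mathcal L:S(x)\cap A\ne\emptyset\},$$
*and let $q=\int c(S(x))\,d\mu(x)=\int_{\mathcal L}b(S(x))\,d\mu(x)$. Then:*

*(a) $c(S(x))\le b(S(x))\le\kappa$ for every route $x$.*

*(b) $q\ge\epsilon\kappa$, and $q\le2\epsilon\kappa$ if $\kappa<1$.*

*(c) $\mu(\mathcal L^c)\le8002\,\epsilon\ell$.*

*(d) Let $z$ be either endpoint of a route in $\mathcal L$, or the start of a route with $S(x)\neq\emptyset$. Then $\mu(\mathcal L^c\mid\text{start}=z)\le2\delta$ and $\mu(\mathcal L^c\mid\text{end}=z)\le2\delta$.*

*Proof.* We construct growing sets $\mathcal B_j$ of routes and shrinking families $\mathcal F_j$ of node sets, each family closed under taking subsets. Initially $\mathcal B_0=\emptyset$ and $\mathcal F_0$ contains all node sets. At step $j$, define the following.

- $D_j$ is the set of mailboxes $z$ with $\mu(\mathcal B_j\mid\text{start}=z)>\delta$ or $\mu(\mathcal B_j\mid\text{end}=z)>\delta$.
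- $\mathcal L_j$ is the set of routes outside $\mathcal B_j$ with both endpoints outside $D_j$.
- $\zeta_j=0$ for a route starting in $D_j$. Otherwise, $\zeta_j$ is the first time at which the set of visited nodes is not in $\mathcal F_j$.

Define $S_j$, $b_j$ and $q_j$ from these as in the statement. If $q_j\ge\epsilon2^{-j}$, stop and take $\kappa=2^{-j}$. Otherwise put
$$\mathcal F_{j+1}=\{A\in\mathcal F_j:b_j(A)\le2^{-j-1}\},\qquad\mathcal B_{j+1}=\mathcal B_j\cup\{x\in\mathcal L_j:b_j(S_j(x))>2^{-j-1}\}.$$

The objects $\mathcal L_j$, $S_j$, $b_j$ and $q_j$ are non-increasing in $j$. By induction, $\zeta_j=\infty$ on $\mathcal L_j$ and $b_j\le2^{-j}$ on $\mathcal F_j$. Since $S_j(x)\in\mathcal F_j$, this gives (a). If we stop at $j\ge1$, then $q_j\le q_{j-1}<2\epsilon2^{-j}$, which gives (b).

By Markov's inequality, each step adds measure at most $q_j2^{j+1}<2\epsilon$ to $\mathcal B_j$. Hence
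$$\mu(\mathcal B_j)\le2\epsilon j,\qquad\nu(D_j)\le2\mu(\mathcal B_j)/\delta\le4000\epsilon j,\qquad\mu(\mathcal L_j^c)\le8002\epsilon j.$$

If the construction reaches $j=\ell$, then $\mu(\mathcal L_\ell)\ge1/2$. Two routes with the same start intersect, so the Cauchy–Schwarz inequality gives $q_\ell\ge1/(4n)\ge\epsilon2^{-\ell}$. The construction therefore stops by step $\ell$, which gives (c).

Finally, the mailboxes in (d) lie outside $D_j$. The two endpoints are independent, so both conditional probabilities are at most $\delta+\nu(D_j)\le2\delta$. ∎

The set function $c$ is monotone and subadditive. By (a) and (b), whenever $c(A)\le\delta\epsilon$,

$$\int_{\{y\in\mathcal L:\;S(y)\cap A=\emptyset\}}b(S(y))\,d\mu(y)\;\ge\;q-\kappa\,c(A)\;\ge\;\epsilon\kappa/2. \tag{2}$$

## Appendix B: Proof of Lemma III.1

Call an event *negligible* if it has probability $O(2^{-8\ell})$. We discard $\ell^{O(1)}$ negligible events, the first being a tie among the labels drawn. We use the following Chernoff bound: a sum of independent $[0,1]$-valued variables is at least $u$ with probability at most $2^{-u}$, provided that $u$ is at least six times its mean.

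If fewer than $L$ tokens survive the warm-up, the conclusion already holds. Otherwise let $\theta$ be the $L$-th largest token label when spreading begins. From then on, call a node or token *marked* if its label is at least $\theta$, and let $A$ be the growing set of marked nodes. A token that visits $A$ becomes marked, and a marked token marks every node it visits. By Lemma II.2, it suffices to show that all tokens are marked when spreading ends.

### 1) The warm-up

For $0\le i\le\ell$, let $F_i$ be the event that at least $L$ tokens remain after round $i$, and that the $L$ of them with the largest labels have at least $L/4$ distinct descendants after round $i+1$. On $F_i$, their descendants are marked when spreading begins, since there are at most $L$ of them and they hold the largest labels.

**Lemma B.1.** *Outside a negligible event, if at least $L$ tokens survive the warm-up then some $F_i$ occurs.*

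*Proof.* Let $n_i(r)$ be the number of distinct descendants, after round $i$, of the $r$ tokens that drew the largest labels. If there are fewer than $r$ tokens, take all of them.

Condition on the motion during the warm-up, which is independent of the labels, and on the set of the top $2r$ tokens. If $n_i(2r)\ge L$, choose $L$ of them with distinct descendants. The number of chosen tokens among the top $r$ is hypergeometric with mean at least $L/2$. By Hoeffding's inequality, it is below $L/4$ with probability at most $e^{-L/8}$. So, outside a negligible event, $n_i(2r)\ge L$ implies $n_i(r)\ge L/4$ for all $i\le W$ and $r\le n$.

For $0\le i\le\ell+1$, let $r_i$ be the least $r$ with $n_i(r)=L$. As $1\le r_i\le2^\ell$, some $i\le\ell$ has $r_{i+1}\le2r_i$. Then $n_{i+1}(r_i)\ge L/4$, which is the event $F_i$. ∎

### 2) Independent walkers

A *walker* is a sequence of ideal routes $X_1,X_2,\dots$, each starting where the previous one ends. Its successive end mailboxes are independent with law $\nu$. Given them, its routes are independent, each depending only on its own two endpoints. This has three consequences.

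- Every route after the first has law $\mu$.
- Two collections of routes are independent if no round of one equals or is adjacent to a round of the other.
- Given $X_i$ with $i\ge3$, each of $X_{i-1}$ and $X_{i+1}$ has law $\mu$ conditioned on the endpoint it shares with $X_i$.

We couple walkers to tokens in the manner of the killed-particle construction in [6]. At the beginning of a round, *attach* walkers $1,\dots,m$ to tokens. An attached walker moves with its token, and a detached walker uses private randomness. A walker is permanently detached

1. at the time $\zeta$ of its current route;
2. when it shares a node with a walker of smaller index that is still attached;
3. at the end of a round in which its route is not in $\mathcal L$.

At each moment the rules are applied in this order. Attached walkers move with distinct tokens, and the rules do not look into the future. So, given the joint history at the beginning of a round, the next routes of the walkers are independent and have the true law.

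We couple each of these routes optimally with an ideal route. If the two differ, the walker continues from the end of the ideal route, detached. For $m\le2^\ell$, the event that they ever differ is negligible. Probabilities below refer to the resulting independent ideal walkers $X^k$, and conclusions about tokens hold outside this event. Taking $m=1$ and omitting the three rules shows that any one token can be followed as a walker.

Walker $k$ *collides* in round $i$ if $S(X_i^k)$ meets $S(X_i^{k'})$ for some $k'<k$. It *fails* in round $i$ if it collides or $X_i^k\notin\mathcal L$. It is *live* until it first fails. A live walker is attached. Moreover, if walker $k$ is live after round $i-1$ and does not collide in round $i$, then its token visits all of $S(X^k_i)$.

In the rest of this part and in Part 3, assume that $\kappa\le\delta\epsilon$. Put
$$N=\lfloor\delta/\kappa\rfloor\ge L^2,\qquad\gamma=10^4\epsilon\ell,\qquad H=\lfloor1/(100\gamma)\rfloor=\lfloor10^{-6}C_0\ell L\rfloor.$$
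Let $m\le N$. In a round whose routes have law $\mu$, Lemma A.1 gives

$$\Pr\{k\text{ fails}\}\le\mu(\mathcal L^c)+mq\le\gamma,\qquad\Pr\{k\text{ collides}\mid X^k\}\le m\kappa\le\delta. \tag{3}$$

**Lemma B.2.** *Let $L\le m\le N$. Outside a negligible event, at most $m/10$ walkers fail during $H$ given rounds whose routes have law $\mu$.*

*Proof.* For a fixed round $i$, the variables $c(S(X_i^k))/\kappa$ are independent and lie in $[0,1]$. Their sum has mean at most $2\delta\epsilon/\kappa$. Apply the Chernoff bound with $u=\epsilon\ell/\kappa\ge1000\ell$. Outside a negligible event, $\sum_kc(S(X_i^k))\le\epsilon\ell$ in each of the $H$ rounds.

Now reveal the walkers in order of index. If those before $k$ satisfy these inequalities, then walker $k$ fails in some round with conditional probability at most $H(\mu(\mathcal L^c)+\epsilon\ell)\le1/100$. The number of such walkers that fail is dominated by a binomial variable with parameters $m$ and $1/100$. That variable reaches $m/10$ with probability at most $2^{-m/10}$. ∎

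We use two kinds of families. Each family has its own coupling and is analyzed separately.

- The *carriers* are $N$ walkers, attached at the start of the stage to the tokens at independent $\nu$-distributed mailboxes. All their routes have law $\mu$.
- The *$i$-th seeds* are $L$ walkers, attached after round $i$ to the $L$ tokens with the largest labels. In round $i+1$ we apply only rule 2, and declare live those still attached at its end. On $F_i$ there are at least $L/4$ of them. From round $i+2$ on, all rules apply.

By Lemma B.2, outside a negligible event, at least $0.15m$ members of a family of size $m$ are live through round $H$ of the stage. For the $i$-th seeds, this and the following statements are made on $F_i$.

Call a family *healthy* at the beginning of a round if, given the history, the expected number of members live after that round is at least $m/10$. An unhealthy family has fewer than $0.15m$ live members after that round with conditional probability at least $1/3$. So being unhealthy at any given round of the spreading phase, up to round $H$ of the stage, is negligible.

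### 3) Growth of the marked set

Divide the spreading phase into *windows* of $5L$ rounds.

**Lemma B.3.** *There is an absolute constant $p_0>0$, independent of $C_0$, with the following property. Condition on the history at the start of a window, and suppose that $a=c(A)\le\delta\epsilon$.*

*(i) If $F_i$ holds and the $i$-th seeds are healthy, then with probability at least $p_0$ the window increases $c(A)$ by at least $\kappa/160$.*

*(ii) If the carriers are healthy and $a\ge\kappa/160$, then with probability at least $p_0$ it increases $c(A)$ by at least $\delta a/160$.*

*Proof.* In this proof, $A$ denotes the marked set at the start of the window. Number the rounds of the window from 1. The routes from round 2 on are independent of the history. Let $J=\{2L+6,2L+8,\dots,4L+4\}$, so that $|J|=L$.

- In case (i), put $m=L$, $I=\{4\}$ and $\mathcal H=\mathcal L$.
- In case (ii), put $m=N$, $I=\{4,6,\dots,2L+2\}$ and $\mathcal H=\{x\in\mathcal L:S(x)\cap A\ne\emptyset\}$.

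Write $h=\mu(\mathcal H)$ and $s=m|I|hL$. In both cases,

$$(|I|-1)h\le\delta,\qquad L\kappa\le\delta,\qquad s\kappa\le\delta. \tag{4}$$

For a walker $k$ and rounds $r\in I$ and $j\in J$, call $(k,r,j)$ *good* if $X_r^k\in\mathcal H$, walker $k$ is live after round $j-1$, and it does not collide in round $j$. Its token is then marked after round $r$, and later marks $S(X_j^k)$. Let $A'$ be the union of $A$ and the sets $S(X_j^k)$ over all good triples, and put $\Delta=c(A')-c(A)$.

*First moment.* Fix $y\in\mathcal L$. Let $E_{krj}$ be the event that $X_r^k\in\mathcal H$ and $S(X_j^k)$ meets $S(y)$. It has probability $h\,b(S(y))$. Condition on any values of $X_r^k$ and $X_j^k$ for which it holds.

Let $p_k$ be the probability that walker $k$ is live after round 1. Since $r\ge4$, this conditioning does not change $p_k$. The other obstacles have the following conditional probabilities.

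- Failure in round $r-1$, $r+1$ or $j-1$ has probability at most $3\delta$ each, by Lemma A.1(d) and (3).
- A collision in round $r$ or $j$ has probability at most $\delta$ each, by (3).
- Failure in any other round among $2,\dots,j-1$ has total probability at most $5L\gamma\le\delta$, by independence and (3).
- The occurrence of another event $E_{k'r'j'}$ has probability at most $3\delta$, by (4). Other walkers contribute at most $s\kappa$. For walker $k$ itself, a second round of $I$ with route in $\mathcal H$ contributes at most $(|I|-1)h$, and a second round of $J$ meeting $S(y)$ contributes at most $L\kappa$.

So with conditional probability at least $p_k-15\delta$, the triple is good and $E_{krj}$ is the only event of its kind that occurs. These outcomes are disjoint for different triples. Since the family is healthy,
$$\Pr\{A'\cap S(y)\ne\emptyset\}\ge|I|\,L\,h\,b(S(y))\sum_k(p_k-15\delta)\ge\frac{s}{20}\,b(S(y)).$$
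Integrating over the routes $y\in\mathcal L$ that miss $A$, and using (2), gives $\mathbb E\Delta\ge s\epsilon\kappa/40$.

*Second moment.* By subadditivity, $\Delta\le U=\sum_k\xi_k\eta_k$, where
$$\xi_k=|\{r\in I:X_r^k\in\mathcal H\}|,\qquad\eta_k=\sum_{j\in J}c(S(X_j^k)).$$
These $2m$ variables are independent. By (4), $\mathbb E\xi_k^2\le2\,\mathbb E\xi_k$. Since $Lq\le\kappa$, we also have $\mathbb E\eta_k^2\le L\kappa q+L^2q^2\le2\kappa\,\mathbb E\eta_k$. Moreover, $\mathbb EU=sq\le2s\epsilon\kappa$. Therefore
$$\mathbb E\Delta^2\le(\mathbb EU)^2+4\kappa\,\mathbb EU\le\frac{12(s\epsilon\kappa)^2}{\min(1,s\epsilon)}.$$
The Paley–Zygmund inequality now gives
$$\Pr\{\Delta\ge s\epsilon\kappa/80\}\ge10^{-5}\min(1,s\epsilon).$$

In case (i), $s\epsilon=h\ge1/2$. In case (ii), $s\epsilon=Na$ and $N\kappa\ge\delta/2$, so $s\epsilon\kappa\ge\delta a/2$ and $s\epsilon\ge\delta/320$. Both claims follow with $p_0=10^{-5}\delta/320$. ∎

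### 4) Completion of the proof

We first show that, outside negligible events,

$$c(A)\ge\delta\epsilon\quad\text{after }R/2\text{ rounds of spreading.} \tag{5}$$

*Case $\kappa\le\delta\epsilon$.* Let $C_1$ be a large constant depending only on $p_0$ and $\delta$. For each $i\le\ell$, apply Lemma B.3(i) to the first $C_1\ell$ windows. It shows that the event "$F_i$ holds and $c(A)<\kappa/160$ after these windows" is negligible. By Lemma B.1, we may therefore assume that $c(A)\ge\kappa/160$ at that time.

Now use the carriers. While they are healthy and $c(A)\le\delta\epsilon$, each window multiplies $c(A)$ by at least $1+\delta/160$ with conditional probability at least $p_0$. Since $\kappa\ge2^{-\ell}$, only $O(\ell)$ successes are needed to reach $\delta\epsilon$. By comparison with a binomial variable, a further $C_1\ell$ windows suffice outside a negligible event.

This argument uses the first $W+10C_1\ell L$ rounds of the stage. As $C_1$ does not depend on $C_0$, we can choose $C_0$ so large that this number is at most $\min(H,R/2)$. The families are then healthy throughout, outside negligible events, and (5) follows.

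*Case $\kappa>\delta\epsilon$.* Follow the token with the largest label as a single walker, from the start of spreading. Its routes $X_2,X_4,\dots$ are independent with law $\mu$, and it marks $A_r=S(X_2)\cup\dots\cup S(X_{2r})$.

The increments of $c(A_r)/\kappa$ lie in $[0,1]$. By (2), they have conditional mean at least $\epsilon/2$ while $c(A_r)\le\delta\epsilon$. Using $e^{-x}\le1-x/2$ on $[0,1]$ and $\delta\epsilon/\kappa<1$, we get
$$\Pr\{c(A_r)<\delta\epsilon\}\le e^{1-\epsilon r/4}.$$
For $r=R/4=C_0\ell/(4\epsilon)$ this is negligible, which proves (5).

Finally, fix the set $A$ in (5), and follow any token as a single walker through the remaining $R/2$ rounds. Its $R/4$ even-numbered routes are independent, and each meets $A$ with probability at least $c(A)\ge\delta\epsilon$. All of them miss $A$ with probability at most $e^{-\delta C_0\ell/4}$. By a union bound over at most $n$ tokens, every token is marked when spreading ends, outside a negligible event.

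The discarded events have total probability at most $\ell^{O(1)}2^{-8\ell}\le2^{-5\ell}$. Lemma II.2 completes the proof. ∎
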